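# Sharp memory thresholds for input-constrained funnel control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-constrained funnel controller of Berger (2025) has a single funnel function, which contracts at rate $\alpha$ while the saturation is inactive. Its gain is claimed to be bounded for all systems with a linear growth bound. We disprove this claim and determine how fast the memory of the system must fade for it to hold. For a nonincreasing memory weight $w$, the gain is bounded for all nonlinear, possibly time-varying systems if and only if $w(t)=O(e^{-\alpha t})$. For linear time-invariant convolution systems and regular weights, the exact condition is $\int_1^\infty t^{-3/2}\log(1/w(t))\,dt=\infty$, whatever the design parameters. On the original system class, the defect is shared by every continuous time-invariant controller for the same funnel whose state returns to a fixed compact set under zero error. One additional state without this property removes it.

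## 1. Introduction

This paper determines the range of validity of the gain bound in Berger (2025). That work treats unknown systems

$$y^{(r)}(t)=f\big(d(t),T(y,\dot y,\dots,y^{(r-1)})(t),u(t)\big),\qquad y|_{[-h,0]}=y^0, \tag{1}$$

with $y(t),u(t)\in\mathbb R^m$, under the constraint

$$u(t)=\operatorname{sat}(v(t)). \tag{2}$$

The funnel radius $\psi$ is widened during saturation and otherwise obeys $\dot\psi=-\alpha\psi+\beta$. Berger (2025, Thm. 3.1) asserts global existence, exponential recovery of the funnel, and boundedness of the gain $k$ and the control $v$. Boundedness is what this theorem adds to its counterpart in Berger (2024). A bounded gain means that the filtered error keeps a uniform relative distance from the funnel boundary.

Step 4 of the proof in Berger (2025) estimates the whole past of the output by a multiple of $\psi(t)$. Only a multiple of $\max_{s\le t}\psi(s)$ is justified, and a system may remember an excursion after the funnel has contracted. We show that the gain bound then fails for every choice of design parameters. Global existence and recovery remain valid.

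Theorem 3.1 below gives two sharp thresholds. Nonlinear systems must forget at least as fast as the funnel contracts. Linear time-invariant convolution systems may forget far more slowly: the memory weight $e^{-t^\gamma}$ is admissible exactly when $\gamma\ge1/2$. Below this threshold, a stable causal filter can differentiate every polynomial exactly, and bounded forcing can produce arbitrarily steep bursts. Theorem 3.3 shows that, among continuous time-invariant controllers with the same funnel, the same recovery law and zero control at zero error, the claimed properties need exactly two states.

Without input constraints, bounded gain holds for general bounded-input bounded-output stable memory (Berger et al., 2021), including convolution with finite measures (Berger et al., 2020). Later work on input constraints, such as Trakas and Bechlioulis (2026) and Dong et al. (2026), addresses output feedback and actuator degradation. We know of no earlier memory threshold for a funnel controller.

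Our tools are classical. Memory weights follow Boyd and Chua (1985). Lemma 2.4 adapts the logarithmic integral criteria of Krein (1945) and Carleson (1951). The removal of characteristic zeros is standard for Volterra equations (Gripenberg et al., 1990). The use of quasi-analyticity to obtain finitely many zeros, with critical decay $e^{-\sqrt t}$, goes back to work of Pavlov (1967) on Schrödinger operators.

*Nomenclature.* We write $\xi=(y,\dots,y^{(r-1)})$ and $c=\beta/\alpha$. For a measure $\mu$ on $\mathbb R_{\ge0}$, $|\mu|$ is its total variation, $\hat\mu$ its Laplace transform, and $(\mu*x)(t)=\int_{[0,t]}\mu(ds)\,x(t-s)$. It has *finite moments* if $\int t^n\,d|\mu|<\infty$ for all $n\in\mathbb N_0$. The Dirac measure at $0$ is $\delta$. Constants $C$ do not depend on time and may change from line to line.

*System class.* As in Berger (2025), $d$ is bounded and measurable, and $f$ is continuous. The operator $T$ is causal, locally Lipschitz, and bounded on bounded sets over finite time intervals; these are properties (P1)–(P3) there, and they enter only through the existence theory. The saturation is continuous, satisfies $\|\operatorname{sat}(v)\|\le M$, and equals the identity on a ball of radius $\theta>0$.

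A *weight* is a continuous nonincreasing function $w:\mathbb R_{\ge0}\to(0,1]$. It is *regular* if $x\mapsto\log w(e^x)$ is concave for large $x$. Put

$$I(w):=\int_1^\infty\frac{\log(1/w(t))}{t^{3/2}}\,dt .$$

**Definition 1.1.** System (1) belongs to $\mathcal N_w^{m,r}$ if, for each $y^0$ and each compact set of values $(d,u)$, there is $C$ with

$$\|f(d,T(\xi)(t),u)\|\le C\Big(1+\max_{0\le s\le t}w(t-s)\|\xi(s)\|\Big) \tag{3}$$

for all $t\ge0$ and all continuous $\xi$ extending the initial history.

For $w\equiv1$, this is the sector bound (P4) in the form used in Berger (2025), and we write $\mathcal N^{m,r}$. Our counterexamples satisfy (P4) with bounds independent of $t$.

**Definition 1.2.** The subclass $\mathcal L_w^{m,r}\subset\mathcal N_w^{m,r}$ consists of the systems

$$y^{(r)}=\sum_{j=1}^r\mu_j*y^{(j-1)}+\Gamma u+d, \tag{4}$$

where $\Gamma\in\mathbb R^{m\times m}$ and the $\mu_j$ are real matrix-valued measures with $\int w^{-1}d|\mu_j|<\infty$.

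The characteristic function of (4) is

$$\chi(s)=\det\Big(s^rI-\sum_{j=1}^r s^{j-1}\hat\mu_j(s)\Big),\qquad \operatorname{Re}s\ge0.$$

If the $\mu_j$ have finite moments, then $\chi$ is smooth up to the imaginary axis. A *flat zero* is a point $i\omega$ at which $\chi$ and all its derivatives vanish.

*Control objective.* We say that the gain is *bounded on a class* if $k$ is bounded along every maximal closed-loop solution. This is required for every system in the class, every $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, and every initial history with $\|e_r(0)\|<\psi^0$. The bound may depend on the solution.

## 2. Funnel control structure

The design parameters are

$$\alpha,\beta>0,\quad k_1,\dots,k_{r-1}>\alpha,\quad\psi^0>c,\quad N\in C(\mathbb R_{\ge0},\mathbb R)\text{ surjective}. \tag{5}$$

Let $e_1=e=y-y_{\rm ref}$ and $e_{j+1}=\dot e_j+k_je_j$. Then $e_r=p(\frac d{dt})e$ with $p(s)=\prod_{j<r}(s+k_j)$. Put

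$$\sigma=\|e_r\|/\psi,\qquad k=(1-\sigma^2)^{-1},\qquad\kappa(v)=\|v-\operatorname{sat}(v)\|.$$

The controller of Berger (2025) is

$$\boxed{\;v=N(k)e_r,\qquad\dot\psi=-\alpha\psi+\beta+\psi\,\frac{\kappa(v)}{\|e_r\|},\qquad\psi(0)=\psi^0,\;} \tag{6}$$

where the quotient vanishes near $e_r=0$. We also consider the modification

$$\boxed{\;\begin{aligned}v&=N(k)\min\{1,\psi^0/\psi\}\,e_r,\\ \dot\psi&=-\alpha\psi+\beta+\Psi\,\kappa(v),&\psi(0)&=\psi^0,\\ \dot\Psi&=\kappa(v)\max\{0,2\psi-\Psi\},&\Psi(0)&=\psi^0,\end{aligned}\;} \tag{7}$$

which agrees with (6) until the saturation first becomes active.

Both closed loops have solutions, and each solution extends to a maximal one. The graph of a maximal solution is not relatively compact in the domain given by $\|e_r\|<\psi$ and $\psi>c$. This is Ilchmann and Ryan (2009, Thm. B.1), applied as in Step 1 of the proof in Berger (2025).

For both controllers $\dot\psi\ge-\alpha\psi+\beta$. Hence

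$$\psi(t)\ge c+(\psi^0-c)e^{-\alpha t},\qquad\psi(s)\le e^{\alpha(t-s)}\psi(t)\quad(0\le s\le t). \tag{8}$$

If $\|e_{j+1}\|\le C\psi$, then variation of constants and (8) give $\|e_j(t)\|\le\|e_j(0)\|+C\psi(t)/(k_j-\alpha)$. By induction, as in Berger (2025),

$$\|\xi\|\le C\psi,\qquad\|\dot e_r\|\le\|y^{(r)}\|+C\psi. \tag{9}$$

The first lemma is the usual barrier argument of funnel control.

**Lemma 2.1.** *Let $e_r$ be locally absolutely continuous on $[0,t^*)$, and let $\psi>\|e_r\|$ be generated by (6) or (7). Put $\Phi=\psi$ for (6) and $\Phi=\Psi$ for (7). If $\Phi\ge\psi$ and $\|\dot e_r\|\le C\Phi$ almost everywhere, then $\sup\sigma<1$.*

**Proof.** Since $\kappa(v)\ge\|v\|-M$, we have $\dot\psi\ge-\alpha\psi+\Phi\Lambda(\sigma)$ whenever $\sigma>0$. Here $\Lambda(\sigma)=|N(k)|-M/(c\sigma)$ for (6), and $\Lambda(\sigma)=c\sigma|N(k)|-M$ for (7).

As $N$ is unbounded, there is $\varepsilon\in(\sigma(0),1)$ with $\varepsilon\Lambda(\varepsilon)>C+\alpha$. For almost all $t$ with $\sigma(t)$ near $\varepsilon$,

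$$\dot\sigma\le\alpha+\frac\Phi\psi\big(C-\sigma\Lambda(\sigma)\big)<0 .$$

Thus $\sigma$ never reaches $\varepsilon$. $\square$

**Lemma 2.2.** *Apply (6) to a system in $\mathcal N^{m,r}$. Every maximal solution is global and has the following properties.*

*(i) If $\|y^{(r)}\|\le C\psi$ almost everywhere, then $k$ is bounded.*

*(ii) If $k$ is bounded, then $\dot\psi\le C\psi$.*

**Proof.** Statement (i) follows from (9) and Lemma 2.1. Statement (ii) follows from $\kappa(v)\le(1+M/\theta)\|v\|$.

If the maximal time $t^*$ were finite, then (3), (8) and (9) would give $\|y^{(r)}\|\le Ce^{\alpha t^*}\psi$. By (i), (ii), (8) and (9), the graph would be relatively compact in the domain, which is impossible. $\square$

The next lemma turns steep bursts of the error into unbounded gain.

**Lemma 2.3.** *Consider a global solution under (6). Let $a>0$ and $\sigma_0\in(0,1)$. Let $Y$ be locally absolutely continuous, with $Y(0)>\sigma_0\psi^0$ and $\dot Y\ge-aY+\beta$ almost everywhere. Assume one of the following:*

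*(A) $Y=\|e_r\|$, $a=\alpha$ and $N\big(1/(1-\sigma_0^2)\big)=0$;*

*(B) $Y\ge\|e_r\|$, $\kappa(v)\le\|v\|$ for all $v$, and $|N|\le\alpha-a$ on $[1,1/(1-\sigma_0^2)]$.*

*If $\sup_t\|e_r(t+1)\|/Y(t)=\infty$, then $k$ is unbounded.*

**Proof.** Put $D=Y-\sigma_0\psi$, so that $D(0)>0$. In both cases, $\dot\psi\le-a\psi+\beta$ at every zero of $D$. Almost everywhere we have $\dot D\ge-aY+\beta-\sigma_0\dot\psi$. The right-hand side is continuous and is at least $(1-\sigma_0)\beta>0$ at every zero of $D$. Hence $D$ has no first zero, and $\sigma_0\psi<Y$ throughout.

If $k$ were bounded, Lemma 2.2(ii) would give $\|e_r(t+1)\|<\psi(t+1)\le C\psi(t)<CY(t)/\sigma_0$. $\square$

A number $\sigma_0$ as in (A) always exists, because a continuous surjection $N$ takes both signs on $(1,\infty)$.

The last lemma uses two facts about the upper half-plane (Garnett, 1981, Ch. II). First, let $0<W\le1$ be measurable with $\int_{\mathbb R}|\log W|(1+x^2)^{-1}dx<\infty$. Then there is a zero-free holomorphic *outer function* $H$ such that $\log|H|$ is the Poisson integral of $\log W$, and its boundary values satisfy $|H|=W$ almost everywhere. Second, a bounded holomorphic function $G$ with $\int_{\mathbb R}\log|G|\,(1+x^2)^{-1}dx=-\infty$ vanishes identically.

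**Lemma 2.4.** *Let $w$ be a weight.*

*(i) If $I(w)<\infty$, there is a real measure $\mu$ on $\mathbb R_{\ge0}$ with finite moments and $\int w^{-1}d|\mu|<\infty$ such that*

$$\int Q\,d\mu=-Q'(0)\quad\text{for every polynomial }Q. \tag{10}$$

*(ii) If $w$ is regular and $I(w)=\infty$, then $w(t)=O(t^{-n})$ for all $n$. Moreover, a measurable $g:\mathbb R_{\ge0}\to\mathbb C$ with $|g|\le Cw$ and $\int t^ng\,dt=0$ for all $n\in\mathbb N_0$ vanishes almost everywhere.*

Condition (10) says that $s-\hat\mu(s)$ is flat at $0$.

**Proof.** (i) Since $I(w)<\infty$, the function $W(x)=w(1+x^2)e^{-\sqrt{|x|}}$ has an outer function $H$. The function $\log|z+i|$ is the Poisson integral of its boundary values. Therefore $|z+i|^n|H(z)|\le\sup_x|x+i|^nW(x)<\infty$ for every $n$. Put

$$R(z)=\frac{H(z)}{4\pi H(i)(z-i)^2}\Big(1-\frac{H'(i)}{H(i)}(z-i)\Big). \tag{11}$$

Its only pole in the upper half-plane is $i$, with principal part $\frac1{4\pi}(z-i)^{-2}$. Apply the residue theorem above the line $\operatorname{Im}z=\varepsilon$ and let $\varepsilon\to0$. Dominated convergence gives

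$$\int_{\mathbb R}R(x)\,Q(1+x^2)\,dx=\frac{2\pi i}{4\pi}\,2i\,Q'(0)=-Q'(0).$$

Let $\mu$ be the image of $\operatorname{Re}R(x)\,dx$ under $x\mapsto1+x^2$. Then (10) holds, and the integrability claims follow from $|R(x)|\le CW(x)$.

(ii) After changing $w$ on a bounded interval, we may assume that $\phi(x)=-\log w(e^x)$ is convex on $\mathbb R$. Its slope tends to infinity, since otherwise $I(w)<\infty$. This proves the first claim.

For $\operatorname{Im}z>0$ put $G(z)=\int_0^\infty g(t)(t-z^2)^{-1}dt$. As the moments vanish,

$$z^{2n}G(z)=\int_0^\infty \frac{t^ng(t)}{t-z^2}\,dt\qquad(n\in\mathbb N_0).$$

For $\operatorname{Im}z\ge1$ we have $|t-z^2|=|\sqrt t-z|\,|\sqrt t+z|\ge1$. With $\rho=|z|^2$, it follows that

$$|G(z)|\le C\int_0^\infty(t/\rho)^nw(t)\,dt,$$

with $C$ independent of $n$. In particular, $G$ is bounded on this half-plane.

For large $\rho$, let $\ell\ge2$ be the right derivative of $\phi$ at $\log\rho$, and take $n=\lfloor\ell\rfloor-2$. Convexity gives $w(t)\le w(\rho)(\rho/t)^\ell$. For $t\ge1$, the integrand is therefore at most $\rho^3w(\rho)t^{-2}$. For $t\le1$, it is at most $\rho^{-n}\le\rho^3w(\rho)/w(1)$. Hence

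$$|G(x+i)|\le C(1+x^2)^3w(1+x^2)\qquad(x\in\mathbb R).$$

Since $I(w)=\infty$, the logarithmic integral of $G(\cdot+i)$ is $-\infty$, and $G\equiv0$. Thus the Stieltjes transform of $g$ vanishes off $\mathbb R_{\ge0}$, and $g=0$ by Stieltjes inversion. $\square$

## 3. Gain bounds – main results

**Theorem 3.1.** *Fix $m,r\in\mathbb N$, a saturation as in Section 1, parameters as in (5), and a weight $w$. The controller (6) has the following properties.*

*(i) Its gain is bounded on $\mathcal N_w^{m,r}$ if and only if $w(t)=O(e^{-\alpha t})$.*

*(ii) If $w$ is regular, its gain is bounded on $\mathcal L_w^{m,r}$ if and only if $I(w)=\infty$.*

*(iii) Its gain is bounded on the class of systems (4) whose measures have finite moments and whose characteristic function has no flat zero.*

*(iv) Let the $\mu_j$ in (4) be scalar measures with finite moments times the identity matrix, and let $i\omega$ be a flat zero. If $\omega\ne0$, assume also that $|N(1)|<\alpha$ and $\kappa(v)\le\|v\|$ for all $v$. Then, for $y_{\rm ref}=0$, some bounded $d$ and some initial history with $\|e_r(0)\|<\psi^0$, there is a global solution with unbounded gain.*

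The condition on $\kappa$ in (iv) holds for the componentwise and the radial saturation.

**Proof.** *Step 1: Sufficiency in (i).* If $w(t)\le Ce^{-\alpha t}$, then (8) and (9) give $w(t-s)\|\xi(s)\|\le C\psi(t)$ for $s\le t$. By (3), Lemma 2.2(i) applies.

*Step 2: Necessity in (i).* Suppose that $e^{\alpha t}w(t)$ is unbounded. Choose $\tau_n\ge1$ with $e^{\alpha\tau_n}w(\tau_n+1)\to\infty$. Let $y_{\rm ref}=0$ and $x=p(\frac d{dt})y=e_r$. The equations

$$\begin{aligned}\dot x&=(d_1-\alpha)x+(\beta+M+d_2\eta)\frac{x}{\max\{\|x\|,c\}}+u,\\ \eta(t)&=\max_{0\le s\le t}w(t-s)\|x(s)\|\end{aligned}$$

define a system of order $r$ for $y$. Its operator $T(\xi)=(\xi,\eta)$ is causal and globally Lipschitz in the supremum norm. The system belongs to $\mathcal N_w^{m,r}$ for bounded $d_1,d_2$.

Let $(d_1,d_2)$ run through consecutive cycles. In the $n$-th cycle it equals $(2\alpha,0)$ for time $\tau_n$, then $(0,0)$ for time $\tau_n$, and finally $(0,1)$ on an interval $[t_n,t_n+1]$.

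Take $\sigma_0$ as in (A) and any initial history with $\max\{c,\sigma_0\psi^0\}<\|x(0)\|<\psi^0$. As long as $Y=\|x\|>c$,

$$\dot Y=(d_1-\alpha)Y+d_2\eta+b(t),\qquad\beta\le b(t)\le\beta+2M .$$

Thus $\dot Y\ge-\alpha Y+\beta$, and $Y>c$ persists.

The first phase of the $n$-th cycle ends with a value $Y=X_n\ge ce^{\alpha\tau_n}$. After the second phase,

$$Y(t_n)\le X_ne^{-\alpha\tau_n}+\frac{\beta+2M}{\alpha}\le\Big(2+\frac{2M}\beta\Big)X_ne^{-\alpha\tau_n}.$$

During the third phase $\eta\ge w(\tau_n+1)X_n$, so $Y(t_n+1)\ge e^{-\alpha}w(\tau_n+1)X_n$. Hence $Y(t_n+1)/Y(t_n)\to\infty$, and $k$ is unbounded by Lemma 2.3.

*Step 3: Proof of (iii).* We derive a second equation for $\xi$ whose memory fades faster than the funnel contracts.

Write (4) as $\dot\xi=A*\xi+b$, with a block companion measure $A$ and bounded $b$. Then $\det(sI-\hat A(s))=\chi(s)$. Put $\lambda=\alpha+2$, $E(t)=e^{-\lambda t}$ and $\zeta=\dot\xi+\lambda\xi$. Since $\xi=E\xi(0)+E*\zeta$, the function $B*\zeta$ is bounded, where

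$$B=\delta I-(A+\lambda\delta I)*E,\qquad\hat B(s)=\frac{sI-\hat A(s)}{s+\lambda}.$$

Convolving with the adjugate of $B$ shows that $(\delta+g)*\zeta$ is bounded. Here $g\in L^1$ has finite moments, and

$$F(s):=1+\hat g(s)=\chi(s)/(s+\lambda)^{rm}.$$

In the closed right half-plane, $F(s)\to1$ as $|s|\to\infty$. Each zero there has finite order, and is therefore isolated by Taylor's formula. So there are finitely many zeros $s_1,\dots,s_n$, listed with multiplicity.

The quotient $F(s)/(s-s_1)$ is the transform of

$$t\mapsto-\int_t^\infty e^{s_1(t-\tau)}g(\tau)\,d\tau,$$

which has finite moments because $\operatorname{Re}s_1\ge0$. Hence $F(s)(s+\lambda)/(s-s_1)$ has the same form as $F$. Repeating this gives

$$F=(1+\hat g_1)(1+\hat q),\qquad1+\hat q(s)=\prod_{j=1}^n\frac{s-s_j}{s+\lambda},$$

where $g_1\in L^1$ and $1+\hat g_1$ has no zero with $\operatorname{Re}s\ge0$. Under this condition, the Paley–Wiener theorem gives a convolution inverse of $\delta+g_1$ in $\delta+L^1(\mathbb R_{\ge0})$ (Gripenberg et al., 1990, Ch. 2, Thm. 4.1). Therefore $\zeta+q*\zeta$ is bounded.

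The kernel $q$ is a polynomial times $e^{-\lambda t}$, so $|q|+|\dot q|\le Ce^{-(\alpha+1)t}$. Integration by parts yields

$$(q*\zeta)(t)=q(0)\xi(t)-q(t)\xi(0)+\big((\dot q+\lambda q)*\xi\big)(t).$$

By (8) and (9), this has norm at most $C\psi(t)$. Thus $\|\dot\xi\|\le C\psi$, and Lemma 2.2(i) applies.

*Step 4: Bursts with bounded forcing.* Assume the hypotheses of (iv) and regard the $\mu_j$ as scalar. Then $\chi=\chi_0^m$ with $\chi_0(s)=s^r-\sum_j s^{j-1}\hat\mu_j(s)$, and $\chi_0$ is flat at $i\omega$. Since $p$ is monic and Hurwitz of degree $r-1$,

$$\chi_0(s)/p(s)=s-\hat\mu(s) \tag{12}$$

for a real measure $\mu$ with finite moments. By flatness, the complex measure $\nu(dt)=e^{-i\omega t}\mu(dt)-i\omega\,\delta(dt)$ satisfies (10). For smooth $Z$ on $\mathbb R$ and $j\ge2$, Taylor expansion of $Z(t-s)$ in $s$ gives

$$\Big|\dot Z(t)-\int Z(t-s)\,\nu(ds)\Big|\le\frac{\|Z^{(j)}\|_\infty}{j!}\int s^j\,d|\nu|(s). \tag{13}$$

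If $\omega=0$, choose $a,\sigma_0$ as in (A). Otherwise choose them as in (B), which is possible since $|N(1)|<\alpha$.

The Laguerre polynomials $L_n(x)=\sum_{j=0}^n\binom nj(-x)^j/j!$ satisfy $\int_0^\infty e^{-x}L_n(x)^2dx=1$, and $L_n(-x)\ge nx$ for $x\ge0$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that is supported in $(-2,2)$ and equals $1$ on $[-1,1]$. For $n\ge1$ and $\tau_n\ge1$ put

$$P_n(t)=\vartheta(t/\tau_n)L_n(-at)^2,\qquad Z_n(t)=\int_{-\infty}^te^{-a(t-s)}P_n(s)\,ds .$$

Then $Z_n\ge0$, $\dot Z_n\ge-aZ_n$, and

$$Z_n(0)\le1/a,\qquad Z_n(1)\ge e^{-a}a^2n^2/3 .$$

Moreover, $Z_n$ vanishes for $t\le-2\tau_n$ and tends to zero at infinity.

Since $L_n^2$ has degree $2n$, Leibniz' rule gives $\|P_n^{(2n+1)}\|_\infty=O(1/\tau_n)$ for fixed $n$. The same bound holds for $Z_n^{(2n+1)}$. Choose $\tau_n$ so large that the right-hand side of (13), for $Z_n$ and $j=2n+1$, is at most $2^{-n}$.

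Starting from $t_0=0$, choose $t_n>t_{n-1}+2\tau_n$ with $\sum_{1\le j<n}Z_j(t_n-t_j)\le1$ and $\cos(\omega(t_n+1))=1$. The locally finite sum $Z(t)=\sum_nZ_n(t-t_n)$ is smooth and vanishes on a neighbourhood of $(-\infty,0]$. It satisfies

$$\dot Z\ge-aZ,\quad Z(t_n)\le1+1/a,\quad Z(t_n+1)\to\infty,\quad|\dot Z-\nu*Z|\le1. \tag{14}$$

Finally, $x(t)=Z(t)\cos(\omega t)$ satisfies $\dot x-\mu*x=\operatorname{Re}\big(e^{i\omega t}(\dot Z-\nu*Z)\big)$, which is bounded.

*Step 5: Proof of (iv).* If $\omega=0$, choose $x_0$ with $\max\{c,\sigma_0\psi^0\}<x_0<\psi^0$, and put $Y=x_0+Z$. Otherwise put $x_0=0$ and $Y=\max\{\beta/a,\psi^0\}+Z$.

Let $\tilde y$ solve $p(\frac d{dt})\tilde y=x$ with zero initial values. Set $y=(x_0/p(0)+\tilde y)\,\mathbf n$ for a unit vector $\mathbf n\in\mathbb R^m$. Then $e_r=(x_0+x)\mathbf n$, and by (12)

$$b:=y^{(r)}-\sum_j\mu_j*y^{(j-1)}=\Big(\dot x-\mu*x-\frac{x_0}{p(0)}\,\mu_1([0,\cdot\,])\Big)\mathbf n$$

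is bounded.

For this prescribed $e_r$, the scalar equation for $\psi$ in (6) has a maximal solution with $\psi>\|e_r\|$. It is global: on bounded intervals $\dot e_r$ is bounded, so Lemma 2.1 gives $\sup\sigma<1$ there, and hence $\dot\psi\le C\psi$.

Let $u$ be the resulting input and put $d=b-\Gamma u$. Then $d$ is bounded, and $(y,\psi)$ solves the closed loop. By (14), Lemma 2.3 applies, in case (A) if $\omega=0$ and in case (B) otherwise. So $k$ is unbounded.

*Step 6: Proof of (ii).* If $I(w)<\infty$, take $\mu$ from Lemma 2.4(i). The system

$$\dot x=\mu*x+u+d,\qquad x=p(\tfrac d{dt})y,$$

belongs to $\mathcal L_w^{m,r}$. Its characteristic function $\big(p(s)(s-\hat\mu(s))\big)^m$ is flat at $0$, so (iv) applies for all design parameters.

Now let $I(w)=\infty$ and take a system in $\mathcal L_w^{m,r}$. Its measures have finite moments by Lemma 2.4(ii), and $|\mu_j|([t,\infty))\le Cw(t)$. Expanding the determinant gives $\chi(s)=\sum_{j=0}^{rm}s^j\hat\nu_j(s)$. Each $\nu_j$ is a linear combination of $\delta$ and of convolutions of at most $m$ entries of $\mu_1,\dots,\mu_r$. Hence $|\nu_j|([t,\infty))\le Cw(t/m)$.

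Take a smooth $\varphi\not\equiv0$ supported in $(0,1)$, and put $g=\sum_j\nu_j*\varphi^{(j)}$. Then $|g(t)|\le Cw(t/(2m))$ and $\hat g=\hat\varphi\chi\not\equiv0$. A flat zero $i\omega$ would make all moments of $t\mapsto e^{-2im\omega t}g(2mt)$ vanish, contrary to Lemma 2.4(ii). Thus (iii) applies. $\square$

**Remark 3.2.** All counterexamples necessarily have unbounded $\psi$, since otherwise (3), (9) and Lemma 2.2(i) bound the gain. The signal $d$ in Step 2 is fixed in advance, whereas the one in Step 5 is adapted to the controller.

The claim that $v$ is bounded fails even without memory. If $\|e_r\|\to\infty$ with bounded $v$, then (6) gives $\dot\psi/\psi\to-\alpha$, which contradicts $\psi>\|e_r\|$. Hence $v$ is unbounded for the scalar system $\dot y=u+2M$.

We next ask whether another controller can do better on $\mathcal N^{m,r}$. With $\mathbf e=(e,\dots,e^{(r-1)})$, consider

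$$\dot z=F_1(\mathbf e,z),\qquad v=F_2(\mathbf e,z),\qquad z=(\psi,z_2,\dots,z_l), \tag{15}$$

where $F_1,F_2$ are continuous on $\mathcal D=\{(\mathbf e,z)\in\mathbb R^{rm}\times\mathbb R^l:\|e_r\|<\psi\}$. Call (15) *forgetful* if some compact set $K\subset(0,\infty)\times\mathbb R^{l-1}$ is met by every maximal forward solution of $\dot z=F_1(0,z)$.

**Theorem 3.3.** *Fix $m,r\in\mathbb N$, a saturation as in Section 1, and parameters as in (5).*

*(i) Let (15) be forgetful, and fix its initial state with $\psi(0)>0$. Then there is a system in $\mathcal N^{m,r}$ for which, with $y_{\rm ref}=0$ and zero initial history, some maximal solution is not global or satisfies $\sup\|e_r\|/\psi=1$.*

*(ii) Apply (7) to any system in $\mathcal N^{m,r}$, with $y_{\rm ref}\in W^{r,\infty}$ and $\|e_r(0)\|<\psi^0$. Then every maximal solution is global, $k$ and $v$ are bounded, and $\dot\psi=-\alpha\psi+\beta$ whenever the saturation is inactive.*

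**Proof.** *Step 1: A system for (i).* Suppose that the assertion fails, and consider

$$y^{(r)}(t)=u(t)+d(t)\Big(1+\max_{0\le s\le t}\|y(s)\|\Big). \tag{16}$$

Fix a smooth $\varphi:\mathbb R\to\mathbb R^m$ that is nonzero exactly on $(0,1)$. Let $y(t)=\sum_{n\ge1}2^n\varphi(t-t_n)$ be a finite or infinite sum, with $t_1\ge0$ and $t_{n+1}\ge t_n+1$. Each pulse is twice its predecessor, so $\|y^{(r)}(t)\|\le C(1+\max_{s\le t}\|y(s)\|)$.

Let $z$ be a maximal solution of (15) driven by this $y$. Solving (16) for $d$ gives a bounded function, which we extend by zero if necessary. For this $d$, the pair $(y,z)$ is a maximal closed-loop solution. By our supposition it is global and satisfies $\|e_r\|\le\varepsilon\psi$ for some $\varepsilon<1$.

*Step 2: Proof of (i).* Choose the times inductively: before each pulse, keep $y=0$ until $z\in K$. This gives a global solution with $\mathbf e(t_n)=0$ and $z(t_n)\in K$ for all $n$.

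Let $K'\subset(0,\infty)\times\mathbb R^{l-1}$ be a compact neighbourhood of $K$. As long as $z$ stays in $K'$ after $t_n$, we have $\|e_r\|\le\max_{K'}\psi$. Since $p$ is Hurwitz, $\|\mathbf e\|\le C_1$ during this time, with $C_1$ independent of $n$.

The conditions $\|\mathbf e\|\le C_1$, $z\in K'$ and $\|e_r\|\le\varepsilon\psi$ define a compact subset of $\mathcal D$, on which $F_1$ is bounded. Hence $z$ stays in $K'$ on $[t_n,t_n+\tau]$ for some $\tau\in(0,1)$ independent of $n$. This yields $2^n\|\varphi(\tau)\|\le C_1$ for all $n$, a contradiction.

*Step 3: Proof of (ii).* From (7) and $\psi>c$ we obtain

$$\tfrac d{dt}(\Psi-\psi)\ge-2\kappa(v)(\Psi-\psi),$$

so $\Psi\ge\psi$. As $\Psi$ is nondecreasing, $\Psi(t)\ge\max_{s\le t}\psi(s)$. Now (3) and (9) give $\|\dot e_r\|\le C\Psi$.

By Lemma 2.1, $k$ is bounded, and so is $v$, because $\|v\|\le\psi^0|N(k)|$. Then $\dot\Psi\le\kappa(v)\Psi\le C\Psi$. Together with (8) and (9), this excludes a finite maximal time. The last claim is immediate from (7). $\square$

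Suppose that a controller (15) has $l=1$, produces $v=0$ at zero error, and obeys $\dot\psi=-\alpha\psi+\beta$ when unsaturated. Then it is forgetful, with $K=[c/2,2c]$. Among controllers (15) with these last two properties, the order two of (7) is therefore minimal.

## 4. Examples

We use the parameters of the simulation in Berger (2025): $\alpha=1.5$, $\beta=0.15$, $\psi^0=3.1$, $N(s)=s\sin s$, and the standard saturation with $M=8$.

*A planar counterexample.* Let $y_{\rm ref}=0$ and

$$\dot y=(d_1-1.5)\,y+d_2\eta+8.15+u,\qquad\dot\eta=-\lambda\eta+y,\qquad\eta(0)=0,$$

where $\lambda>0$ and $(d_1,d_2)$ is the signal from Step 2 of the proof of Theorem 3.1, with $\tau_n=n$. This system is in $\mathcal N^{1,1}$ and has exponentially stable internal dynamics.

Since $N(\pi)=0$, we may take $\sigma_0=\sqrt{1-1/\pi}$, for which $\sigma_0\psi^0<2.6$. Let $y(0)\in[2.6,3.1)$. In the first time unit of the second phase, $y\ge e^{-\alpha}X_n$. Hence $\eta\ge e^{-\alpha-\lambda(n+1)}X_n$ throughout the third phase. The estimates of Step 2 then bound $y(t_n+1)/y(t_n)$ below by a positive multiple of $e^{(1.5-\lambda)n}$.

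Thus the gain is unbounded for $\lambda<1.5$. It is bounded for $\lambda>1.5$ by Theorem 3.1(i). If $d_1,d_2$ are constant instead, it is bounded for every $\lambda>0$ by Theorem 3.1(ii).

*A time-invariant counterexample.* For $0<\gamma<1/2$, the zero-free function $H(z)=\exp(-(1-iz)^{2\gamma})$ satisfies $|H(z)|\le\exp(-\cos(\pi\gamma)|z+i|^{2\gamma})$ in the closed upper half-plane. It can therefore be used in (11). The resulting measure has the density

$$g(t)=\frac{\operatorname{Re}R(\sqrt{t-1})}{\sqrt{t-1}}\quad(t>1),\qquad g(t)=0\quad(t\le1),$$

which is integrable and is $O(e^{-\cos(\pi\gamma)t^\gamma})$ at infinity. By Theorem 3.1(iv), the system $\dot y=g*y+u+d$ has a solution with unbounded gain for a suitable bounded $d$.

By Theorem 3.1(ii), this cannot happen for any integrable kernel that is $O(e^{-\varepsilon\sqrt t})$ at infinity with $\varepsilon>0$. The same statement covers the mass-on-car system in Berger (2025), which is linear with exponentially stable internal dynamics. The gain bound therefore holds for that benchmark.
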